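\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Hierarchical Coded Caching at Any Depth:\\
The Approximate Rate Region for Large Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karamchandani, Niesen, Maddah-Ali, and Diggavi determined the feasible link rates of a symmetric two-layer caching network up to a multiplicative and an additive constant. To this accuracy the two layers do not compete: one scheme is nearly best for both.

We consider hierarchies of any depth $L$, with $K$ users and $N\ge K^2$ files. For symmetric hierarchies we determine the rate region within a factor of $512$, whatever the depth. For arbitrary trees, with arbitrary cache sizes and a separate rate on every link, we determine it within a factor $O(L^2)$. There is no additive gap, the cache sizes are not scaled, and the comparison is with all schemes, including nonlinear ones. It follows that the absence of competition is special to two layers: with three layers, no multiplicative and additive constants allow all links to be nearly optimal at once. The main tool is a new converse, which shows that coded multicasting forces the transmissions to reveal the contents of the caches.
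\end{abstract}

\section{Introduction}

A content delivery network fills its caches when traffic is light and uses them to relieve its links when traffic is heavy. Maddah-Ali and Niesen \cite{MN,MNd} showed that caches also allow one coded transmission to serve many users with different requests. For a single layer of equal caches, the best rate is now known within a factor of about two \cite{YMA}. For trees with equal caches at the leaves and none elsewhere, it is known within a constant factor on every link \cite{MNd}.

Deployed networks also have caches at intermediate nodes \cite{BGW}. Karamchandani, Niesen, Maddah-Ali, and Diggavi \cite{KNMD} began the study of coded caching in such hierarchies and raised three questions. Which link rates are feasible for given cache sizes? Is there tension between the layers, so that lowering one rate raises another? Is it necessary to code across layers? They answered these questions for two symmetric layers and $N\ge K$, up to a multiplicative and an additive constant, and found no tension to this accuracy. They conjectured that some tension is hidden inside the gap.

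Later work improved the two-layer schemes \cite{ZWX,WWCY,KWC} and introduced coded placements \cite{PRR1,PRR2}. Liu, Zhang, and Xie exhibited tension for one mirror and two users; see the account in \cite[Sec.~I-C]{PRR2}. We know of no published approximation of the rate region for deeper hierarchies, or for irregular trees with caches at all nodes.

The obstacle is the converse. The cut-set bounds of \cite{KNMD} constrain one link at a time, so the region they define is a box. We will see that the true region can be very far from any box. A useful converse must therefore say how a cache divides its memory among the links above it.

This paper gives such a converse, together with matching schemes. For $N\ge K^2$ we obtain the following answers to the three questions.
\begin{itemize}
\item The rate region is determined within an absolute constant factor for symmetric hierarchies of any depth. It is determined within a factor $O(L^2)$ for every tree of depth $L$, regardless of its degrees and cache sizes.
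\item The conjecture of \cite{KNMD} holds for $K>10$. With three layers the tension is unbounded, even if an additive gap is allowed.
\item In a symmetric hierarchy, it suffices up to a constant factor to split the files into parts, each of which is cached in at most two layers.
\end{itemize}
The assumption $N\ge K^2$ is stronger than that of \cite{KNMD}, and we do not settle the range $K\le N<K^2$.

The converse runs the delivery phase many times on the same caches. Combining several demand vectors is standard \cite{MN,GR}, as is averaging over random demands \cite{WBW,YMA}. The new step is to let every user repeat its requests after a delay equal to its depth-first index in the tree. A repeated request makes two transmissions dependent given the caches on that user's path. If the rate is small, the transmissions cannot have this dependence for all users without the caches, and the excess is information about the caches. The amounts that a cache reveals in this way, on behalf of different links, add up by the chain rule. This is why the constant for symmetric hierarchies does not grow with the depth.

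Section~\ref{sec:setting} defines the problem, and Section~\ref{sec:prelim} recalls the single-layer scheme. Section~\ref{sec:results} states the results, and Section~\ref{sec:schemes} describes the schemes. Section~\ref{sec:proofs} derives the theorems from four lemmas, which are proved in the appendices.

\section{Problem Setting}
\label{sec:setting}

The network is a rooted tree of depth $L\ge1$. The root $o$ is a server holding independent uniform files $W=(W_1,\dots,W_N)$ of $F$ bits each. The $K$ leaves are the users. Each node $w\ne o$ has a cache of $m_wNF$ bits, where $m_w\in[0,1]$. Each non-leaf node $x$ has an error-free broadcast link to its children, which we call link $x$.

We write $x\prec w$ if $x$ is a proper ancestor of $w$, and $w^-$ for the parent of $w$. The set $(x,w]$ consists of the nodes $v$ with $x\prec v\preceq w$, and $(x,w)$ omits $w$. The set of users $k\succeq x$ is $\mc K_x$. For $S\subseteq\mc K_x$, let
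\[
T_x(S)\triangleq\bigcup_{k\in S}(x,k].
\]

In the \emph{placement phase}, node $w$ stores a function $Z_w$ of $W$. In the \emph{delivery phase}, each user $k$ requests a file $d_k$, and the requests become known to all nodes. Each non-leaf node $x$ then broadcasts a message $X_x$ of at most $R_xF$ bits. The server computes its message from $W$. Every other node computes its message from its cache and its parent's message. User $k$ must recover $W_{d_k}$ from $Z_k$ and $X_{k^-}$. All maps are arbitrary and may use common randomness that is independent of the files and requests.

A rate vector $R=(R_x)$ is \emph{feasible} if the error probability, maximized over the requests, can be made to vanish as $F\to\infty$.

\begin{definition}
The \emph{feasible rate region} $\mc R^\star(m)$ is the closure of the set of feasible rate vectors.
\end{definition}

The network is \emph{symmetric} if, for $\ell=1,\dots,L$, every node in layer $\ell-1$ has $K_\ell$ children and every node in layer $\ell$ has the same cache size $m_\ell$. The server is layer $0$. For symmetric networks we give all links into layer $\ell$ the same rate $R_\ell$, and regard $\mc R^\star(m)$ as a subset of $\mathbb R_+^L$. A node in layer $\ell$ serves
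\[
u_\ell\triangleq K_{\ell+1}\cdots K_L
\]
users, so $u_0=K$ and $u_L=1$. The model of \cite{KNMD} is the symmetric case with $L=2$.

\section{Preliminaries}
\label{sec:prelim}

We use the decentralized scheme of \cite{MNd}. A server is connected to several caches, each of which stores an independent random fraction $p$ of every file and requests one file. For each set of caches, the server sends the XOR of the subfiles wanted by one member and stored by exactly the other members. With $\kappa$ caches the rate is at most
\begin{equation}
\label{eq:basic}
r(p,\kappa)\triangleq\frac{1-p}{p}\bigl(1-(1-p)^\kappa\bigr)\le\min\{\kappa,1/p\},
\end{equation}
where $r(0,\kappa)=\kappa$.

Two extensions are given in \cite[Sec.~V]{MNd}. If the caches are the leaves of a tree, each relay forwards only the sums that concern its subtree, and a link with $\kappa$ caches below it has rate $r(p,\kappa)$. If every cache requests $u$ files, delivery is run $u$ times.

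\section{Main Results}
\label{sec:results}

We start with symmetric networks. A \emph{basic scheme} is a triple $(j,n,p)$ with $j\in\{0,\dots,L\}$, $n\in\{1,\dots,L\}$, and $p\in[0,1]$. It stores the files in full in layer $j$, and stores independent random fractions $p$ of them in layer $n$.

\begin{definition}
The region $\mc R_A(m)$ consists of all $R$ for which some random triple $(j,n,p)$, taking finitely many values, satisfies
\begin{subequations}
\label{eq:RA}
\begin{align}
m_\ell&\ge\E\bigl[\ind\{j=\ell\}+p\,\ind\{n=\ell\}\bigr],\label{eq:RAm}\\
R_\ell&\ge\E\bigl[\ind\{j<\ell\}\min\{u_{\ell-1},u_n/p\}\bigr]\label{eq:RAr}
\end{align}
\end{subequations}
for $\ell=1,\dots,L$, with the convention $u_n/0=\infty$.
\end{definition}

\begin{theorem}
\label{thm:sym}
For every symmetric network, of any depth, with $N\ge K^2$,
\[
\mc R_A(m)\subseteq\mc R^\star(m)\subseteq\frac1{512}\,\mc R_A(m).
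\]
\end{theorem}

For an arbitrary tree, the scheme has a parameter $q_{v,w}\in[0,1]$ for each pair $v\prec w$. It is the probability that $w$ stores a bit whose nearest copy above $w$ is at $v$. Starting from $f_{o,o}\triangleq1$, define
\begin{equation}
\label{eq:f}
f_{v,w}\triangleq f_{v,w^-}(1-q_{v,w})\quad(v\prec w),
\qquad
f_{w,w}\triangleq\sum_{v\prec w}f_{v,w^-}\,q_{v,w}.
\end{equation}
Note that $\sum_{v\preceq w}f_{v,w}=1$. Put $\varepsilon\triangleq1/(2L)$ and $\bar q_{v,w}\triangleq\min\{q_{v,w},\varepsilon\}$. For a link $x$ and $v\preceq x$, let
\begin{equation}
\label{eq:rho}
\rho_{v,x}(q)\triangleq\max_{S\subseteq\mc K_x}
\frac{\sum_{k\in S}f_{v,k}}{1+\sum_{w\in T_x(S)}\bar q_{v,w}}.
\end{equation}

\begin{definition}
The region $\mc R_B(m)$ consists of all $R$ for which some $q$ satisfies $f_{w,w}\le m_w$ for all $w\ne o$, and $R_x\ge6\sum_{v\preceq x}\rho_{v,x}(q)$ for all links $x$.
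\end{definition}

\begin{theorem}
\label{thm:tree}
For every tree of depth $L$, all cache sizes, and $N\ge K^2$,
\[
\mc R_B(m)\subseteq\mc R^\star(m)\subseteq\frac1{12288\,L^2}\,\mc R_B(m).
\]
\end{theorem}

In both theorems, whatever rates an arbitrary scheme achieves, a scheme with uncoded placement and the same caches achieves them on all links at once, up to the stated factor. We have not optimized the constants. We do not know whether the factor in Theorem~\ref{thm:tree} can be made independent of $L$ by a different scheme.

We turn to the tension between layers. Let $R_\ell^{\min}$ be the least value of $R_\ell$ over $\mc R^\star(m)$.

\begin{theorem}
\label{thm:tension}
Consider symmetric networks with $N\ge K^2$.
\begin{enumerate}
\item[(a)] Let $L=2$, $K_1=1$, and $m=(\frac12,\frac12)$. If $(0,R_2)\in\mc R^\star(m)$, then
\[
R_2\ge\frac{K}{2+8K^2/N}\ge\frac K{10}.
\]
\item[(b)] Let $L=3$, $(K_1,K_2,K_3)=(1,s,s)$, and $m=(\frac12,\frac12,0)$. Then $R_1^{\min}=0$ and $R_2^{\min}\le2s$, but every $R\in\mc R^\star(m)$ satisfies
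\[
(1+R_1)R_2\ge2^{-20}s^2.
\]
\item[(c)] Let $K_\ell=1$ and $m_\ell=2^{\ell-L}$ for $\ell<L$, and let $K_L=K\ge2^L$ and $m_L=1/K$. Then $R_\ell^{\min}\le4^{\ell-L}K$ for each $\ell$, but every $R\in\mc R^\star(m)$ satisfies
\[
\sum_{\ell=1}^L\frac{4^{\ell-L}K}{R_\ell}\le2^{15}.
\]
\end{enumerate}
\end{theorem}

Part (a) is the setting of \cite[Example~2]{KNMD}, where $(0,K/2)$ is achieved and $(0,1)$ is conjectured to be infeasible. The conjecture follows for $K>10$ and $N\ge K^2$. Moreover, $K/2$ is the exact limit of the best $R_2$ at $R_1=0$ as $N\to\infty$.

Part (b) shows that the rectangular approximation of \cite{KNMD} has no analogue for three layers. If $R_\ell\le cR_\ell^{\min}+c$ for $\ell=1,2$, then $c=\Omega(K^{1/4})$. It also shows why the cache sizes must be kept fixed in the comparison. Doubling $m_2$ allows $R_1=R_2=0$, and the tension disappears.

Part (c) is an inequality of Kraft type. It describes $L$ links competing for the same user memory. Some link must exceed its own minimum by a factor $\Omega(L)$, and for large $K$ no additive constant changes this.

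\section{Caching Schemes}
\label{sec:schemes}

We ignore the rounding of subfile sizes. The leftover bits can be sent uncoded at a cost of $o(F)$.

\subsection{Caching Scheme A: Symmetric Networks}
\label{sec:A}

Consider a basic scheme with $j<n$. Each node in layer $j$ acts as a server for its descendants in layer $n$, each of which requests the $u_n$ files wanted by its users. By Section~\ref{sec:prelim}, a link into layer $\ell$ with $j<\ell\le n$ has rate
\[
u_n\,r(p,u_{\ell-1}/u_n)\le\min\{u_{\ell-1},u_n/p\}.
\]
Below layer $n$ the files are sent uncoded, at rate $u_{\ell-1}\le u_n/p$. If $n\le j$, they are sent uncoded from layer $j$ on, and the same bound holds. Links into layers $\ell\le j$ are silent.

Scheme A is memory sharing among basic schemes, as in \cite{KNMD}. It splits each file into parts, with one part for each value of $(j,n,p)$, of size proportional to its probability. This achieves \eqref{eq:RA}.

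\subsection{Caching Scheme B: Arbitrary Trees}
\label{sec:B}

\emph{Placement.} A node holds the same bit positions in every file. For each position and each pair $v\prec w$, toss an independent coin $(v,w)$ with success probability $q_{v,w}$. The server holds all positions. Node $w$ holds a position if coin $(v,w)$ succeeds, where $v$ is the nearest proper ancestor that holds it.

Then $f_{v,w}$ is the probability that $v$ is the last holder on the path from $o$ to $w$. In particular, $w$ stores a fraction $f_{w,w}$ of the library. We make all such fractions exact by using one subfile for each outcome of the random experiment.

\emph{Delivery.} Node $v$ \emph{owes} user $k$ those bits of $W_{d_k}$ for which $v$ is the last holder on the path to $k$. There are $f_{v,k}F$ of them. Each non-leaf node $v$ delivers what it owes in a separate transmission. Fix $v$, and disregard the users to whom it owes nothing.

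We first compute numbers $\pi_{w,k}\ge0$ by water-filling, a standard way to obtain a max-min fair allocation \cite{Meg}. Process the nodes $w\succ v$ from the leaves upward. The \emph{level} of user $k$ is the amount it has received so far, divided by $f_{v,k}$. Node $w$ spends the budget $\bar q_{v,w}$ on raising the lowest levels in $\mc K_w$ to a common value $\gamma_w$. Let $\pi_{w,k}$ be the amount it gives to $k$. For $v\preceq x\prec k$,
\begin{equation}
\label{eq:water}
\Pi_{x,k}\triangleq\sum_{w\in(x,k]}\pi_{w,k}=f_{v,k}\max_{w\in(x,k]}\gamma_w.
\end{equation}

Since $\sum_k\pi_{w,k}\le q_{v,w}$, coin $(v,w)$ can be realized as the OR of independent \emph{marks} $(w,k)$, with success probabilities $\pi_{w,k}$, and one further independent coin. The \emph{label} of a position is its set of successful marks.

Consider a link $x$ with $v\preceq x\prec k$. If $\Pi_{x,k}=0$, the bits owed to $k$ cross this link uncoded. Otherwise, the owed bits with label $\omega$ are divided into \emph{shares}. The share addressed to $w\in(x,k]$ contains a fraction $\pi_{w,k}/\Pi_{x,k}$ of them, and it travels in the \emph{packet} indexed by $\omega\cup\{(w,k)\}$. Node $v$ forms each packet as the XOR of its shares, padded with zeros as in \cite{MNd}. Each node $c\succ v$ then proceeds as follows.
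\begin{enumerate}
\item It cancels from the received packets all bits that it holds, as the mirrors do in \cite{KWC}. It then reads off the shares addressed to itself.
\item If $c$ is not a user, it divides each decoded share of user $k$ among the nodes $w\in(c,k]$ in the proportions $\pi_{w,k}/\Pi_{c,k}$. It appends the pieces to the corresponding shares, by XORing them into the packets at the right offsets. If $\Pi_{c,k}=0$, it sends the bits owed to $k$ uncoded.
\item It cuts each packet to the length of its longest share addressed to a proper descendant of $c$, and broadcasts the result.
\end{enumerate}

\begin{lemma}
\label{lem:rates}
In scheme B every user recovers its file. The transmission started by $v$ has rate at most $6\rho_{v,x}(q)$ on each link $x\succeq v$.
\end{lemma}

The proof is in Appendix~\ref{app:rates}.

\section{Proofs of the Theorems}
\label{sec:proofs}

\subsection{Proof of the Inner Bounds}

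Section~\ref{sec:A} gives $\mc R_A(m)\subseteq\mc R^\star(m)$, and Lemma~\ref{lem:rates} gives $\mc R_B(m)\subseteq\mc R^\star(m)$.

\subsection{Proof of the Outer Bounds}

The first step extracts from an arbitrary scheme a record of how it uses its memory. For $i\ge0$, let
\[
t_i\triangleq4^iK,\qquad\tau_i\triangleq t_i/N.
\]
The number $\lambda_{x,w}(i)$ below is the amount of the cache of $w$ that is redundant, given the caches between $x$ and $w$ and $t_i$ transmissions on link $x$.

\begin{lemma}
\label{lem:converse}
Let $R\in\mc R^\star(m)$. There are numbers $\lambda_{x,w}(i)\in[0,m_w]$, for $x\prec w$ and $i\ge0$, with the following properties. Write
\begin{gather*}
\Delta_{x,w}(i)\triangleq\lambda_{x,w}(i)-\lambda_{x,w}(i-1),\\
b_{x,k}(i)\triangleq1-\sum_{w\in(x,k]}\bigl(m_w-\lambda_{x,w}(i)\bigr),
\qquad
a_{x,k}(i)\triangleq b_{x,k}(i)-\tau_iR_x.
\end{gather*}
Then
\begin{equation}
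\label{eq:mono}
\lambda_{x,w}(i)\le\lambda_{y,w}(i')\qquad\text{for }y\preceq x\prec w\text{ and }i\le i'.
\end{equation}
Moreover, for all links $x$, all $i\ge1$, $k\in\mc K_x$, and $S\subseteq\mc K_x$,
\begin{align}
\sum_{w\in(x,k]}\Delta_{x,w}(i)&\le\tau_iR_x,\label{eq:path}\\
\sum_{k\in S}a_{x,k}(i)&\le R_x+\frac4{\tau_i}\sum_{w\in T_x(S)}\Delta_{x,w}(i).\label{eq:leak}
\end{align}
\end{lemma}

Lemma~\ref{lem:converse} is proved in Appendix~\ref{app:converse}. The second step turns such numbers into a scheme. In the next two lemmas, assume that $N\ge K^2$, that all $R_x$ are positive, and that numbers with the properties in Lemma~\ref{lem:converse} exist.

\begin{lemma}
\label{lem:sym}
If the network is symmetric, then $512R\in\mc R_A(m)$.
\end{lemma}

\begin{lemma}
\label{lem:tree}
There is a $q$ with $f_{w,w}=m_w$ for all $w\ne o$, and $\rho_{v,x}(q)\le2048\,LR_x$ for all links $x$ and all $v\preceq x$.
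\end{lemma}

These are proved in Appendices~\ref{app:sym} and~\ref{app:tree}. A link $x$ has at most $L$ nodes $v\preceq x$, so Lemma~\ref{lem:tree} gives $12288L^2R\in\mc R_B(m)$.

This proves the outer bounds for positive $R$. For general $R\in\mc R^\star(m)$, add $\eta>0$ to every coordinate and let $\eta\to0$. The limit is justified because both inner regions are closed. Indeed, the right sides of \eqref{eq:RA} range over the convex hull of a compact set, and \eqref{eq:f} and \eqref{eq:rho} are continuous in $q$. Theorems~\ref{thm:sym} and~\ref{thm:tree} follow. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:tension}}

(a) Let $v$ be the node in layer one. Since the server has rate zero, \eqref{eq:path} and \eqref{eq:leak} give $a_{o,k}(1)\le0$ for every user $k$. Here $a_{o,k}(1)=\lambda_{o,v}(1)+\lambda_{o,k}(1)$, so $\lambda_{v,k}(1)=0$ by \eqref{eq:mono}. Now \eqref{eq:leak}, for link $v$ and all users, reads $K(\frac12-\tau_1R_2)\le R_2$. This is the claim.

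(b) Mixing $(1,1,0)$ and $(2,1,0)$ equally gives $R_1=0$. The triple $(0,2,\frac12)$ gives $R_2\le2s$.

Let $R\in\mc R^\star(m)$, and take a random triple satisfying \eqref{eq:RA} for $R'=512R$. Since $m_3=0$, we have $j\le2$, and $p=0$ whenever $n=3$. For $\ell=1,2$, the minimum in \eqref{eq:RAr} is therefore at least $\min\{s^2,s/p\}$. Hence
\[
R_1'\ge s\Pr(j=0),\qquad R_2'\ge s^2\,\E\Bigl[\frac{\ind\{j\le1\}}{1+sp}\Bigr].
\]
Adding the memory constraints gives $\E[p]\le\Pr(j=0)\le R_1'/s$. Also $\Pr(j\le1)\ge\frac12$. By the Cauchy--Schwarz inequality,
\[
\frac14\le\E\Bigl[\frac{\ind\{j\le1\}}{1+sp}\Bigr]\,\E[1+sp]
\le\frac{R_2'(1+R_1')}{s^2}\le\frac{2^{18}R_2(1+R_1)}{s^2}.
\]

(c) Put $\delta_\ell=2^{\ell-L}$. Give weight $\delta_\ell$ to $(0,L,1/(K\delta_\ell))$, and weight $m_j$ to $(j,L,0)$ for $\ell\le j<L$. This shows $R_\ell^{\min}\le K\delta_\ell^2$.

Again take a random triple for $R'=512R$, and let $\xi=1/K+p\,\ind\{n=L\}$. By \eqref{eq:RA},
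\[
\E[\xi]\le2/K,\qquad\Pr(j<\ell)\ge\delta_\ell-1/K\ge\delta_\ell/2,\qquad R'_\ell\ge\E\bigl[\ind\{j<\ell\}/\xi\bigr].
\]
Let $\xi^*$ be the nonincreasing rearrangement of $\xi$ on $(0,1)$. With probability at least $\delta_\ell/4$ we have both $j<\ell$ and $\xi\le\xi^*(\delta_\ell/4)$. Thus $\xi^*(\delta_\ell/4)\ge\delta_\ell/(4R_\ell')$. Integrating $\xi^*$ over the disjoint intervals $(\delta_\ell/8,\delta_\ell/4]$ gives
\[
\frac2K\ge\sum_{\ell=1}^L\frac{\delta_\ell^2}{32R'_\ell},
\]
which is the claim. \hfill\IEEEQED

\appendices

\section{Rates for Caching Scheme B}
\label{app:rates}

We prove Lemma~\ref{lem:rates}. Fix $v$.

\emph{Decoding.} If mark $(w,k)$ succeeds at a position held by $v$, then some node in $(v,w]$ holds that position. In particular, the label of a bit owed to $k$ contains no mark at a node of $(v,k]$. Also, a packet has at most one share for each mark in its index.

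We show by induction down the tree that each packet sent by $x\succeq v$ has two properties.
\begin{itemize}
\item It is the XOR of its complete shares addressed to proper descendants of $x$, and of some bits from its other shares.
\item No bit that occurs in it is held by a node in $(v,x]$.
\end{itemize}
Both hold for $x=v$. Let $c$ be a child of $x$, and consider the share with mark $(c,k)$ in some packet. Every other share of this packet has a label containing $(c,k)$. Its bits are therefore held somewhere in $(v,c]$, and those that still occur in the packet are held by $c$. So $c$ cancels them and decodes its share.

Bits owed to users in $\mc K_c$ are not held in $(v,c]$. They are never cancelled, and appending them preserves the second property. After step 2, the share of user $k$ addressed to $w\succ c$ has relative size
\[
\frac{\pi_{w,k}}{\Pi_{x,k}}+\frac{\pi_{c,k}}{\Pi_{x,k}}\cdot\frac{\pi_{w,k}}{\Pi_{c,k}}=\frac{\pi_{w,k}}{\Pi_{c,k}},
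\]
as required. Step 3 leaves these shares complete. This finishes the induction, and shows that every owed bit reaches its user.

\emph{Rate.} Let $P(\omega)$ be the probability of label $\omega$. The marks at nodes of $(v,k]$ have total probability at most $L\varepsilon=\frac12$. Let $E$ be the event that they all fail, so that $\Pr(E)\ge\frac12$. A position is owed to $k$ exactly when $E$ and an event independent of all marks both occur. Hence at most $2f_{v,k}P(\omega)F$ bits with label $\omega$ are owed to $k$.

For $(w,k)\notin\omega$ and $\omega'=\omega\cup\{(w,k)\}$, we have $\pi_{w,k}P(\omega)\le P(\omega')$. So on link $x$, a share of user $k$ in packet $\omega'$ has at most
\begin{equation}
\label{eq:share}
2P(\omega')F\,f_{v,k}/\Pi_{x,k}
\end{equation}
bits.

Put $\rho=\rho_{v,x}(q)$. If $\rho=0$, there is nothing to send. Otherwise let
\[
S=\{k\in\mc K_x:\ f_{v,k}>2\rho\,\Pi_{x,k}\}.
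\]
Suppose that $k\in S$, $w\in(x,k]$, and $\pi_{w,k'}>0$. User $k'$ has level $\gamma_w$ just after $w$ is processed. By \eqref{eq:water},
\[
\Pi_{x,k'}/f_{v,k'}=\max_{w'\in(x,w]}\gamma_{w'}\le\Pi_{x,k}/f_{v,k},
\]
so $k'\in S$. Thus the nodes of $T_x(S)$ spend their whole budgets on $S$. By \eqref{eq:rho},
\[
\sum_{k\in S}f_{v,k}\le\rho\Bigl(1+\sum_{k\in S}\Pi_{x,k}\Bigr)\le\rho+\frac12\sum_{k\in S}f_{v,k}.
\]
The users in $S$, who include all those served uncoded, are therefore owed at most $2\rho F$ bits in total.

By \eqref{eq:share}, the length of packet $\omega'$ is at most $4\rho P(\omega')F$ plus the lengths of its shares for users in $S$. Summing over $\omega'$ and adding the uncoded bits gives at most $6\rho F$. \hfill\IEEEQED

\section{Lower Bounds}
\label{app:converse}

We prove Lemma~\ref{lem:converse}. Its conditions are closed, and its countably many variables lie in compact intervals. By a diagonal argument, it suffices to take a feasible $R$ and prove each inequality up to a term that vanishes as $F\to\infty$.

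\subsection{The Requests}

Number the users $1,\dots,K$ in depth-first order, so that every $\mc K_w$ is an interval. Keep the files and caches fixed, and run the delivery phase repeatedly with random requests.

For $i\ge1$, \emph{stage} $i$ consists of rounds $t_{i-1}+1,\dots,t_i$. With $t=t_{i-1}\ge K$, it has $3t$ rounds. Call the first $t$ of them \emph{rows} and the other $2t$ \emph{columns}. For $g=1,\dots,t$, user $k$ requests in column $g+k$ the file that it requested in row $g$. Apart from these repetitions, all requests are independent and uniform. All entropies below are conditioned on the requests and on the common randomness.

Let $Y_x(i)$ be the messages on link $x$ in the first $t_i$ rounds, and set
\[
\lambda_{x,w}(i)\triangleq m_w-\frac1{NF}H\bigl(Z_w\mid Z_{(x,w)},Y_x(i)\bigr).
\]
This lies in $[0,m_w]$. For $y\preceq x\prec w$ and $i\le i'$, the pair $(Z_{(y,w)},Y_y(i'))$ determines $(Z_{(x,w)},Y_x(i))$. This gives \eqref{eq:mono}.

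By the chain rule, $NF$ times the left side of \eqref{eq:path} equals $I(Z_{(x,k]};Y_x(i)\mid Y_x(i-1))$. This is at most $t_iR_xF$, which gives \eqref{eq:path}. The chain rule also gives
\begin{equation}
\label{eq:unknown}
H\bigl(W\mid Z_{(x,k]},Y_x(i)\bigr)
\ge NF-H\bigl(Y_x(i)\bigr)-H\bigl(Z_{(x,k]}\mid Y_x(i)\bigr)
\ge NF\,a_{x,k}(i).
\end{equation}

\subsection{Proof of \eqref{eq:leak}}

Fix $x$ and $i$, and let $t=t_{i-1}$ and $Y=Y_x(i-1)$. Let $U=(U_1,\dots,U_t)$ and $V=(V_1,\dots,V_{2t})$ be the messages on link $x$ in the rows and columns of stage $i$. For $w\succeq x$, define
\begin{align*}
J_w(g,h)&\triangleq I\bigl(U_g;V_h\mid Y,U_{<g},V_{<h},Z_{(x,w]}\bigr)\ge0,\\
B_w&\triangleq\{(g,g+k):1\le g\le t,\ k\in\mc K_w\},\\
\Phi_w&\triangleq\sum_{(g,h)\in B_w}J_w(g,h).
\end{align*}
The set $B_w$ is a band of consecutive diagonals in the $t\times2t$ grid. We bound $\Phi$ at $x$, at the users, and along each edge.

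\emph{At $x$.} By the chain rule, $J_x$ sums to $I(U;V\mid Y)$ over the whole grid. Hence
\begin{equation}
\label{eq:top}
\Phi_x\le tR_xF.
\end{equation}

\emph{At a user $k$.} Let $d$ be its request in row $g$, and let $C=(Y,U_{<g},V_{<g+k},Z_{(x,k]})$. The file $W_d$ can be decoded from $(U_g,C)$, and also from $(V_{g+k},C)$. By Fano's inequality,
\[
J_k(g,g+k)\ge H(W_d\mid C)-H(W_d\mid U_g,C)-H(W_d\mid V_{g+k},C)\ge H(W_d\mid C)-o(F).
\]
The random index $d$ is used only in row $g$ and column $g+k$. It is therefore independent of $W$, $C$, and the other requests jointly. Averaging over $d$ gives
\[
H(W_d\mid C)=\frac1N\sum_{n=1}^NH(W_n\mid C)\ge\frac1NH(W\mid C)\ge F\,a_{x,k}(i),
\]
where the last step is \eqref{eq:unknown}. Summing over $g$,
\begin{equation}
\label{eq:bottom}
\Phi_k\ge tF\,a_{x,k}(i)-o(F).
\end{equation}

\emph{Along an edge.} Let $w\succ x$, and put
\[
G(g,h)\triangleq I\bigl(U_g;Z_w\mid Y,Z_{(x,w)},U_{<g},V_{\le h}\bigr)\ge0.
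\]
Expanding $I(U_g;V_h,Z_w\mid Y,Z_{(x,w)},U_{<g},V_{<h})$ in its two orders shows that
\[
J_w(g,h)-J_{w^-}(g,h)=G(g,h)-G(g,h-1).
\]
Let $e$ be the largest element of $\mc K_w$. Since $\mc K_w$ is an interval, these differences telescope along row $g$ of $B_w$, and their sum is at most $G(g,g+e)$.

Now expand $I(U,V;Z_w\mid Y,Z_{(x,w)})=NF\Delta_{x,w}(i)$ by the chain rule, in the order
\[
V_{\le1+e},\ U_1,\ V_{2+e},\ U_2,\ \dots,\ V_{t+e},\ U_t,\ V_{>t+e}.
\]
The term belonging to $U_g$ is $G(g,g+e)$, and all other terms are nonnegative. Therefore
\begin{equation}
\label{eq:edge}
\Phi_w\le\sum_{(g,h)\in B_w}J_{w^-}(g,h)+NF\Delta_{x,w}(i).
\end{equation}
The cache of $w$ is thus charged once, however many users lie below it.

\emph{Summation.} Let $S$ be nonempty, and add \eqref{eq:edge} over $w\in T_x(S)$. The children of a node $z$ have disjoint bands inside $B_z$, so their first terms total at most $\Phi_z$. The terms $\Phi_z$ for non-leaf $z\ne x$ then cancel, leaving
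\[
\sum_{k\in S}\Phi_k\le\Phi_x+NF\sum_{w\in T_x(S)}\Delta_{x,w}(i).
\]
Insert \eqref{eq:top} and \eqref{eq:bottom}, divide by $tF$, and use $N/t=4/\tau_i$. This is \eqref{eq:leak}. \hfill\IEEEQED

\section{Gap for Symmetric Networks}
\label{app:sym}

We prove Lemma~\ref{lem:sym}. The conditions of Lemma~\ref{lem:converse} are linear in $\lambda$, so we may average $\lambda$ over the automorphisms of the tree. For $x$ in layer $\ell-1$ and $w$ in layer $n\ge\ell$, we then write $\lambda_{\ell,n}$, $\Delta_{\ell,n}$, $a_\ell$, and $b_\ell$. We will assign a triple $(j,n,p)$ to each point $\theta\in(0,1]$, and take $\theta$ uniform in \eqref{eq:RA}.

\subsection{Links That Need Coding}

Call $(\ell,i)$ \emph{critical} if $i\ge1$, $a_\ell(i)\ge\tau_iR_\ell$, and $\tau_iu_{\ell-1}\ge10$. Since $a_\ell(i)\le1$ and $R_\ell>0$, there are finitely many critical pairs. Taking $S=\mc K_x$ in \eqref{eq:leak} gives
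\[
a_\ell(i)\le\frac{R_\ell}{u_{\ell-1}}+\frac4{\tau_i}\sum_{n\ge\ell}\frac{\Delta_{\ell,n}(i)}{u_n}.
\]
For a critical pair, the first term is at most $a_\ell(i)/10$. By \eqref{eq:path}, the layers with $\tau_iu_n\ge10$ contribute at most $4a_\ell(i)/10$. Hence
\begin{equation}
\label{eq:critical}
\sum_{n\ge\ell:\ \tau_iu_n<10}\frac{\Delta_{\ell,n}(i)}{u_n}\ge\frac{\tau_i\,a_\ell(i)}8.
\end{equation}

Let $I_\ell$ be the largest $i$ such that $(\ell',i)$ is critical for some $\ell'\ge\ell$, or $0$ if there is none. The sequence $I_\ell$ is nonincreasing. For each of its positive values $i$, let $\ell_i$ be the largest $\ell$ with $I_\ell=i$. Then $(\ell_i,i)$ is critical, and $\ell_i$ decreases as $i$ increases. Put
\[
d_\ell\triangleq\max\{b_\ell(I_\ell),0\}.
\]

\subsection{Choice of $n$ and $p$}

Let $i(\theta)$ be the largest value of $I_\ell$ over those $\ell$ for which $\theta\le2d_{\ell'}$ for all $\ell'\ge\ell$. Set $i(\theta)=0$ if there is no such $\ell$. Two consequences are
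\begin{align}
i(\theta)=i\ge1&\ \Longrightarrow\ \theta\le2d_{\ell_i}\le4a_{\ell_i}(i),\label{eq:th1}\\
i(\theta)>I_\ell&\ \Longrightarrow\ \theta\le2d_\ell.\label{eq:th2}
\end{align}

Where $i(\theta)=0$, take $(n,p)=(L,0)$. For each positive value $i$, divide the interval $\{\theta:i(\theta)=i\}$ among the layers $n$, in proportion to the terms of \eqref{eq:critical} for $(\ell_i,i)$. On the piece given to layer $n$, take
\[
p=\tau_iu_n/32<1/2.
\]
Let $\beta_n(i)$ be the integral of $p$ over this piece, or zero if there is no such piece. By \eqref{eq:critical} and \eqref{eq:th1}, for $n\ge\ell_i$,
\[
\beta_n(i)\le4a_{\ell_i}(i)\cdot\frac{\Delta_{\ell_i,n}(i)/u_n}{\tau_i\,a_{\ell_i}(i)/8}\cdot\frac{\tau_iu_n}{32}=\Delta_{\ell_i,n}(i).
\]

If $i<i'$ are positive values of $I_\ell$ and $\ell_i\le n$, then $\lambda_{\ell_i,n}(i)\le\lambda_{\ell_{i'},n}(i'-1)$ by \eqref{eq:mono}. The increments $\Delta_{\ell_i,n}(i)$ are thus lengths of nonoverlapping intervals, although they belong to different links. Since $i\le I_\ell$ implies $\ell_i\ge\ell$, we obtain
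\begin{equation}
\label{eq:chain}
\sum_{i\le I_\ell}\beta_n(i)\le\lambda_{\ell,n}(I_\ell)\qquad(n\ge\ell).
\end{equation}
The case $\ell=1$ shows that $\beta_n\triangleq\sum_i\beta_n(i)\le m_n$.

\subsection{Choice of $j$}

Let $\delta_0=0$ and, for $1\le\ell\le L+1$,
\[
\delta_\ell\triangleq\max\Bigl\{1-\sum_{n\ge\ell}(m_n-\beta_n),\,0\Bigr\}.
\]
This sequence is nondecreasing and ends at $\delta_{L+1}=1$. Take $j=\ell$ on $(\delta_\ell,\delta_{\ell+1}]$. For $\ell\ge1$ we have $\delta_{\ell+1}-\delta_\ell\le m_\ell-\beta_\ell$, so \eqref{eq:RAm} holds.

By \eqref{eq:th2} and $p<\frac12$, the terms $\beta_n(i)$ with $i>I_\ell$ total at most $d_\ell$ over all layers. Together with \eqref{eq:chain}, this gives
\begin{equation}
\label{eq:delta}
\delta_\ell\le2d_\ell.
\end{equation}

\subsection{The Rates}

Only the points $\theta\le\delta_\ell$ contribute to \eqref{eq:RAr}. They satisfy $\theta\le\delta_{\ell'}\le2d_{\ell'}$ for all $\ell'\ge\ell$, so $i(\theta)\ge I_\ell$. At each of them,
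\[
\min\{u_{\ell-1},u_n/p\}\le\min\{u_{\ell-1},32/\tau_{I_\ell}\}.
\]
When $i(\theta)=0$, this uses $u_{\ell-1}\le K\le1/\tau_0$, that is, $N\ge K^2$.

Let $i$ be the least index greater than $I_\ell$ with $\tau_iu_{\ell-1}\ge10$. The pair $(\ell,i)$ is not critical, so $b_\ell(I_\ell)\le b_\ell(i)<2\tau_iR_\ell$. By \eqref{eq:delta}, the right side of \eqref{eq:RAr} is at most
\[
4\tau_iR_\ell\min\{u_{\ell-1},32/\tau_{I_\ell}\}.
\]
If $i=I_\ell+1$, this is at most $512R_\ell$. Otherwise $\tau_iu_{\ell-1}<40$, and it is at most $160R_\ell$. \hfill\IEEEQED

\section{Gap for Arbitrary Trees}
\label{app:tree}

We prove Lemma~\ref{lem:tree}. The difficulty is that a bit duplicated from an ancestor helps multicasting below that ancestor, but is wasted for the links above it. We allow such duplication only at nodes all of whose users benefit from it.

\subsection{Free Nodes}

For each link $x$ and each $i\ge1$, choose a set $S^*_{x,i}\subseteq\mc K_x$ that maximizes
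\[
\sum_{k\in S}a_{x,k}(i)-\frac8{\tau_i}\sum_{w\in T_x(S)}\Delta_{x,w}(i).
\]
Its members have $a_{x,k}(i)\ge0$, since otherwise removing one would increase the objective. The maximum is nonnegative, so \eqref{eq:leak} gives
\begin{equation}
\label{eq:weak}
\sum_{k\in S^*_{x,i}}a_{x,k}(i)\le2R_x.
\end{equation}

Call a node $w$ \emph{free for $(x,i)$} if $w\succ x$ and $w\notin T_x(S^*_{x,i})$. Descendants of a free node are free. If all users in $S$ are free for $(x,i)$, then comparing $S^*_{x,i}\cup S$ with $S^*_{x,i}$ gives
\begin{equation}
\label{eq:strong}
\sum_{k\in S}a_{x,k}(i)\le\frac8{\tau_i}\sum_{\substack{w\in T_x(S)\\ w\text{ free for }(x,i)}}\Delta_{x,w}(i).
\end{equation}

For a node $y$, let $\mc P_y$ be the set of pairs $(x,i)$ such that $x\succ y$ is a link, $i\ge1$, and
\[
4\tau_iR_x\le m_v\quad\text{for some }v\in(y,x].
\]
This set is finite, and it grows as $y$ moves toward the root. For $y\prec w$, let $\sigma_{y,w}$ be the largest $i$ such that $w$ is free for some $(x,i)\in\mc P_y$, or $0$ if there is none. It does not decrease when $y$ moves up or $w$ moves down.

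\subsection{Choice of $q$}

For $o\ne v\prec w$ with $m_v>0$, let
\begin{equation}
\label{eq:g}
g_{v,w}\triangleq\varepsilon\min\Bigl\{1,\ \frac{\lambda_{v,w}(\sigma_{v^-,w})}{m_v}\Bigr\}.
\end{equation}
Set $g_{v,w}=0$ if $v=o$ or $m_v=0$.

Process the nodes $w$ from the top down, and start from $q_{v,w}=g_{v,w}$. For $v\ne o$ we already have $f_{v,w^-}\le f_{v,v}=m_v$, so
\begin{equation}
\label{eq:reserve}
f_{v,w^-}\,g_{v,w}\le\varepsilon\lambda_{v,w}(\sigma_{v^-,w})\le\varepsilon m_w.
\end{equation}
These starting values therefore use memory at most $m_w/2$. Now raise the numbers $q_{v,w}$ toward $1$ one after another, beginning with $v=o$ and moving down the path. Stop as soon as $f_{w,w}=m_w$. This point is reached because $\sum_{v\prec w}f_{v,w^-}=1$.

For $y\preceq z$, let $D_{y,z}\triangleq\sum_{v\preceq y}f_{v,z}$. This is the fraction of a file that no node in $(y,z]$ holds.

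\begin{lemma}
\label{lem:D}
Suppose that $y\prec z$ and $D_{y,z}>0$. Then $f_{v,z}\ge m_v/2$ for all $v\in(y,z]$. If $z$ is a user, then also $D_{y,z}\le b_{y,z}(i)$ for all $i\ge\sigma_{y,z}$.
\end{lemma}

\begin{IEEEproof}
Let $y\prec v\prec w\preceq z$. If $q_{v,w}$ had been raised, then $q_{v',w}=1$ for all $v'\preceq y$, and $D_{y,z}$ would be zero. So $q_{v,w}=g_{v,w}\le\varepsilon$. It follows that $f_{v,z}\ge m_v(1-L\varepsilon)=m_v/2$.

For $w\in(y,z]$ and $i\ge\sigma_{y,z}$, \eqref{eq:reserve} and \eqref{eq:mono} now give
\[
D_{y,w^-}-D_{y,w}=m_w-\sum_{v\in(y,w)}f_{v,w^-}\,g_{v,w}\ge m_w-\lambda_{y,w}(i).
\]
Sum over $w$ and use $D_{y,y}=1$.
\end{IEEEproof}

\subsection{Users Who Are Owed Comparable Amounts}

\begin{lemma}
\label{lem:group}
Let $x$ be a link, $v\preceq x\preceq z$, and $S\subseteq\mc K_z$. Suppose that $q_{v,w}<\varepsilon$ for all $w\in T_z(S)$. Then
\[
|S|\,f_{v,z}\le R_x\Bigl(136+\frac{1024}\varepsilon\sum_{w\in T_z(S)}q_{v,w}\Bigr).
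\]
\end{lemma}

\begin{IEEEproof}
Write $f=f_{v,z}$. By hypothesis, every $k\in S$ satisfies
\begin{equation}
\label{eq:half}
D_{x,k}\ge f_{v,k}\ge f(1-L\varepsilon)=f/2.
\end{equation}
If $f<4\tau_1R_x$, then $|S|f\le16K^2R_x/N\le16R_x$, and we are done. Otherwise choose $i_0\ge1$ with
\begin{equation}
\label{eq:i0}
4\tau_{i_0}R_x\le f<16\tau_{i_0}R_x.
\end{equation}

List the pair $(x,i_0)$ and all pairs $(x',i)\in\mc P_x$ with $i\ge i_0$, in order of decreasing $i$. Break ties in any fixed way. The \emph{type} of a node is the first pair in the list for which it is free, if there is one.

\emph{Step 1: users without a type.} Such a user $k\in S$ lies in $S^*_{x,i_0}$ and has $\sigma_{x,k}<i_0$. By Lemma~\ref{lem:D}, \eqref{eq:half}, and \eqref{eq:i0},
\[
a_{x,k}(i_0)\ge D_{x,k}-\tau_{i_0}R_x\ge f/4.
\]
By \eqref{eq:weak}, there are at most $8R_x/f$ such users.

\emph{Step 2: users with a type.} We claim that a user $k\in S$ of type $(x',i)$ satisfies
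\begin{equation}
\label{eq:typed}
a_{x',k}(i)\ge\max\{f/4,\ \tau_iR_{x'}\}.
\end{equation}
The order of the list gives $\sigma_{x',k}\le\sigma_{x,k}\le i$. Also $D_{x',k}\ge D_{x,k}\ge f/2>0$. So Lemma~\ref{lem:D} gives $a_{x',k}(i)\ge D_{x',k}-\tau_iR_{x'}$, and it suffices to show that $D_{x',k}\ge2\tau_iR_{x'}$.

For the pair $(x,i_0)$, this follows from \eqref{eq:half} and \eqref{eq:i0}. For a pair in $\mc P_x$, some $v'\in(x,x']$ has $m_{v'}\ge4\tau_iR_{x'}$. Lemma~\ref{lem:D} with $y=x$ then gives $D_{x',k}\ge f_{v',k}\ge m_{v'}/2$, as needed.

\emph{Step 3: nodes with a type.} We claim that a node $w\in T_z(S)$ of type $(x',i)$ satisfies
\begin{equation}
\label{eq:capacity}
\Delta_{x',w}(i)\le2f\,q_{v,w}/\varepsilon.
\end{equation}

Suppose first that $v=o$ or $D_{v^-,z}=0$. Then the proper ancestors of $v$ contribute nothing to $f_{w,w}$ in \eqref{eq:f}. Since $q_{v,w}<1$, no $q_{v',w}$ with $v'\succ v$ was raised, so these nodes contribute at most $m_w/2$. Hence
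\[
f\,q_{v,w}\ge f_{v,w^-}\,q_{v,w}\ge m_w/2\ge\Delta_{x',w}(i)/2,
\]
which implies \eqref{eq:capacity}.

Suppose instead that $v\ne o$ and $D_{v^-,z}>0$. Then $m_v/2\le f\le m_v$ by Lemma~\ref{lem:D}. By \eqref{eq:i0}, the pair $(x,i_0)$ belongs to $\mc P_{v^-}$, and so does every pair in $\mc P_x$. Thus $\sigma_{v^-,w}\ge i$. Since $g_{v,w}\le q_{v,w}<\varepsilon$, the minimum in \eqref{eq:g} equals its second argument. By \eqref{eq:mono},
\[
q_{v,w}\ge\frac{\varepsilon\,\lambda_{v,w}(\sigma_{v^-,w})}{m_v}\ge\frac{\varepsilon\,\Delta_{x',w}(i)}{2f},
\]
which is \eqref{eq:capacity}.

\emph{Step 4: counting.} For a pair $Q=(x',i)$ in the list, let $S_Q$ be the set of users in $S$ of type $Q$. Let $A_Q$ be the set of nodes in $T_{x'}(S_Q)$ that are free for $Q$.

Every node of $A_Q$ has type $Q$. Indeed, if it were free for an earlier pair, then a user of $S_Q$ below it would be too. The sets $A_Q$ are therefore disjoint. Each lies in $(x,z]\cup T_z(S)$, and if it meets $(x,z]$, then it contains $z$.

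Apply \eqref{eq:strong} to $S_Q$, and divide by the right side of \eqref{eq:typed}. Bound the terms from $(x,z]$ by \eqref{eq:path}, and those from $T_z(S)$ by \eqref{eq:capacity}. Since $i\ge i_0$, we get
\[
|S_Q|\le\frac8{\tau_{i_0}}\Bigl(\ind\{z\in A_Q\}+\frac8\varepsilon\sum_{w\in A_Q\cap T_z(S)}q_{v,w}\Bigr).
\]
Sum over $Q$, and use $8/\tau_{i_0}\le128R_x/f$ from \eqref{eq:i0}. Adding the users of Step 1 proves the lemma.
\end{IEEEproof}

\subsection{Arbitrary Sets of Users}

Fix a link $x$, a node $v\preceq x$, and $S\subseteq\mc K_x$. Call $w\in T_x(S)$ \emph{large} if $q_{v,w}\ge\varepsilon$. Assign each $k\in S$ to the last large node in $(x,k]$, or to $x$ if there is none. Let $S_z$ be the set of users assigned to $z$.

Lemma~\ref{lem:group} applies to each $S_z$. The sets $T_z(S_z)$ are disjoint and contain no large node, while $\bar q_{v,w}=\varepsilon$ at every large node. Therefore
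\begin{align*}
\sum_{k\in S}f_{v,k}&\le\sum_z|S_z|\,f_{v,z}\\
&\le136R_x\bigl(1+\#\{w\text{ large}\}\bigr)+\frac{1024R_x}\varepsilon\sum_{\substack{w\in T_x(S)\\ w\text{ not large}}}q_{v,w}\\
&\le\frac{1024R_x}\varepsilon\Bigl(1+\sum_{w\in T_x(S)}\bar q_{v,w}\Bigr).
\end{align*}
Since $\varepsilon=1/(2L)$, this gives $\rho_{v,x}(q)\le2048\,LR_x$ and proves Lemma~\ref{lem:tree}. \hfill\IEEEQED

\end{document}
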